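# THE CRITICAL BLOCK LENGTH FOR BOOTSTRAP VARIANCES OF COMPACTLY DIFFERENTIABLE FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Consider a stationary sequence with a continuous marginal distribution and strong mixing coefficients at most $a_i$, where $a_i$ is mildly regular and $O(i^{-\theta})$ for some $\theta>1$. Let the block length satisfy $\ell\to\infty$ and $\ell=o(n)$. We show that the blockwise bootstrap variance is weakly consistent for all such sequences and all compactly differentiable functionals if and only if $\ell/\lambda_n\to\infty$, where $\lambda_n=\sum_{i:\,i\le na_i}\log n/\log(i/a_i)$. No moment or growth condition is needed. Under geometric mixing the critical order is $\log n\,\log\log n$, against $\log n$ for independent data. When $\ell=o(\lambda_n)$, the estimator can diverge even for the median.

*AMS subject classifications.* Primary 62G09; secondary 60G10, 60F10.

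*Key words and phrases.* Blockwise bootstrap, variance estimation, compactly differentiable functionals, strong mixing, Erdős–Rényi law.

## 1. Introduction

The blockwise bootstrap of Künsch (1989) and Liu and Singh (1992) resamples stretches of $\ell$ consecutive observations. Naik-Nimbalkar and Rajarshi (1994) proved that it reproduces the Gaussian limit of the empirical process, in probability, when $\ell\to\infty$, $\ell=O(n^{1/2-\varepsilon})$ and

$$\sum (i+1)^7\alpha(i)^{1/2-\tau}<\infty\quad\text{for some }\tau\in(0,\tfrac12).\tag{1.1}$$

Bühlmann (1994) and Peligrad (1998) give related theorems. The law of a compactly differentiable statistic can therefore be estimated. In their Remark 4.2, Naik-Nimbalkar and Rajarshi caution that consistency of its bootstrap *variance* does not follow and may need extra assumptions. They propose using the interquartile range instead.

The difficulty is already present for independent data. Ghosh, Parr, Singh and Babu (1984) showed that Efron's bootstrap variance of the median can be inconsistent without a tail condition; see also Babu (1986). Shao (1992) restores consistency by truncation. For blocks, the positive results known to us concern particular classes of statistics under moment or growth conditions. Examples are smooth statistics [Künsch (1989)], least squares estimators [Gonçalves and White (2005)] and quantiles [Sun and Lahiri (2006)]. Hahn and Liao (2021) stress that weak convergence alone only makes bootstrap standard errors conservative.

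In this paper we determine how far the theorem of Naik-Nimbalkar and Rajarshi extends to variances. Above a critical block length $\lambda_n$, the variance and all other moments are weakly consistent for every compactly differentiable functional. At or below that length, there is a counterexample with the prescribed mixing rate. We find $\lambda_n$ for all rates satisfying the regularity condition (2.3). Under (1.1), the critical exponent of $n$ is $1/17$.

The positive half rests on a simple observation. The bootstrap distribution function is an average of block distribution functions. If all blocks are close to the true distribution, no resample can reach the region where the functional is uncontrolled. This leads to a problem of the type studied by Erdős and Rényi (1970).

The main work is the lower bound. Inserting long runs at random, in the spirit of Doukhan, Massart and Rio (1994), suffices for slow rates. It misses the factor $\log\log n$ at the geometric rate. We construct sequences whose runs can be much longer than the distance over which they create dependence.

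Section 2 states the results. Section 3 contains the required limit theory and the upper bound. The construction and the proofs of the main theorems are in Section 4.

## 2. Assumptions and main results

Throughout, $\{X_i\}$ is strictly stationary, with continuous marginal distribution function $F$ and strong mixing coefficients $\alpha(i)$. We always assume that

$$\alpha(i)=O(i^{-\theta})\ \text{ for some }\theta>1,\qquad \ell=\ell(n)\to\infty,\qquad \ell/n\to0.\tag{2.1}$$

Let $F_n$ be the empirical distribution function and $\|\cdot\|$ the supremum norm. The process $Z_n=\sqrt n(F_n-F)$ converges weakly to a centered Gaussian process $Z$ [Rio (2017), Chapter 7], whose paths lie in

$$\mathcal C_F=\{g\circ F:\ g\in C[0,1],\ g(0)=g(1)=0\}.$$

For $0\le j\le n-\ell$, let $H_j$ be the empirical distribution function of $X_{j+1},\dots,X_{j+\ell}$. Put $k=\lfloor n/\ell\rfloor$, and draw $S_1,\dots,S_k$ independently and uniformly from $\{0,\dots,n-\ell\}$. A star on $P$, $E$ or $\operatorname{Var}$ denotes conditioning on the data. Define

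$$F_n^*=k^{-1}\sum_{i=1}^kH_{S_i},\qquad \widetilde F_n=E^*F_n^*,\qquad Z_n^*=\sqrt{k\ell}\,(F_n^*-\widetilde F_n).$$

A functional $T$ is a real function on a set of distribution functions containing $F$ and all those with finite support. We assume it is measurable as a function of the support points. It is *compactly differentiable at $F$* if there is a continuous linear map $\dot T$ on $\mathcal C_F$ such that

$$\frac{T(G_m)-T(F)}{t_m}\to\dot T(h)\quad\text{whenever}\quad t_m\to0+,\quad\Big\|\frac{G_m-F}{t_m}-h\Big\|\to0,\quad h\in\mathcal C_F .$$

The asymptotic variance of $\sqrt n\,[T(F_n)-T(F)]$ is then $\sigma_T^2=\operatorname{Var}\dot T(Z)$. Write

$$T_n^*=\sqrt{k\ell}\,[T(F_n^*)-T(\widetilde F_n)],\qquad v_n(T)=\operatorname{Var}^*T_n^*,\qquad D_n=\max_{0\le j\le n-\ell}\|H_j-F\|.\tag{2.2}$$

Thus $v_n(T)$ is the exact bootstrap variance, with no truncation or Monte Carlo approximation.

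**THEOREM 2.1.** *Under* (2.1), *the following are equivalent, all limits being in probability.*

(a) $v_n(T)\to\sigma_T^2$ *for every $T$ compactly differentiable at $F$.*

(b) $E^*(T_n^*)^q\to E[\dot T(Z)^q]$ *for every such $T$ and every integer $q\ge1$.*

(c) $D_n\to0$.

By a *rate* we mean a nonincreasing sequence $a_i\in(0,\frac14]$, $i\ge1$, such that, for some $\theta>1$ and $\theta'>0$,

$$i^\theta a_i\text{ is eventually nonincreasing},\qquad \log(1/a_i)=O(i^{\theta'}).\tag{2.3}$$

Given a rate, put

$$\psi_i=\log(i/a_i),\qquad b_n=\#\{i:\psi_i\le\log n\},\qquad \lambda_n=\sum_{i=1}^{b_n}\frac{\log n}{\psi_i}.\tag{2.4}$$

Our main result identifies $\lambda_n$ as the critical block length.

**THEOREM 2.2.** *Let $\{a_i\}$ be a rate, and consider block lengths with $\ell\to\infty$ and $\ell/n\to0$.*

(a) *If $\alpha(i)=O(a_i)$ and $\ell/\lambda_n\to\infty$, the three statements of Theorem* 2.1 *hold.*

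(b) *There is a stationary sequence $\{U_i\}$, with uniform marginals and $\alpha(i)\le a_i$ for all $i$, for which they fail whenever $\liminf\ell/\lambda_n<\infty$. The sequence depends only on the rate.*

(c) *If $\ell/\lambda_n\to0$, there is an $F$, depending on $\ell(\cdot)$ and having a smooth positive density on $\mathbb R$, with the following property. For $X_i=F^{-1}(U_i)$, we have $v_n(T)\to\infty$ in probability whenever $T$ is a quantile or a mean trimmed at both ends.*

Evaluating (2.4) gives the following orders, for any $b>0$.

| Bound on $\alpha(i)$, up to a constant | Order of $\lambda_n$ |
|---|---|
| $i^{-\theta}$, $\theta>1$ | $n^{1/(\theta+1)}$ |
| $\exp(-bi^\gamma)$, $0<\gamma<1$ | $(\log n)^{1/\gamma}$ |
| $\exp(-bi)$ | $\log n\,\log\log n$ |
| $\exp(-bi^\gamma)$, $\gamma>1$ | $\log n$ |

For example, the customary order $\ell\asymp n^{1/3}$ works throughout the first class if and only if $\theta>2$.

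**COROLLARY 2.1.** *Let $\ell\to\infty$ and $\ell/n\to0$. The statements of Theorem* 2.1 *hold for every sequence with a continuous marginal that satisfies* (1.1) *if and only if*

$$\liminf_{n\to\infty}\frac{\log\ell}{\log n}\ge\frac1{17}.$$

## 3. Preliminaries

The letters $C$ and $c$ stand for positive constants, not necessarily the same at each appearance. We begin with the published results that we use.

**LEMMA 3.1.**

(a) *Let $\{\xi_i\}$ be stationary and centered, with $|\xi_i|\le2$ and $\alpha(i)\le Ai^{-\theta}$, $\theta>1$. Put $s^2=\sum_{i\in\mathbb Z}|\operatorname{Cov}(\xi_0,\xi_i)|$. For $r\ge1$ and $x>0$,*

$$P\Big[\Big|m^{-1/2}\sum_{i=1}^m\xi_i\Big|>x\Big]\le C(A,\theta,r)\big\{(s/x)^r+m^{(1-\theta)/2}x^{-\theta-1}\big\}.$$

(b) *Assume* (2.1) *with uniform marginals, and put $\Sigma_m=m(F_m-F)$, $\Sigma_0=0$. Then $n^{-1/2}\Sigma_{\lfloor ns\rfloor}(t)$ converges weakly in $\ell^\infty([0,1]^2)$ to a Gaussian process with continuous paths.*

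(c) *For independent centered vectors in $\mathbb R^d$ with the maximum norm,*

$$E\Big\|\sum\xi_i\Big\|^2\le C\log(2d)\sum E\|\xi_i\|^2.$$

(d) *For independent centered vectors in a separable Banach space and $q\ge1$,*

$$E\Big\|\sum\xi_i\Big\|^q\le C_q\Big\{\Big(E\Big\|\sum\xi_i\Big\|\Big)^q+E\max_i\|\xi_i\|^q\Big\}.$$

(e) *The mixing coefficients of a coordinatewise function of countably many independent sequences are at most the sums of their mixing coefficients.*

**PROOF.** See, in order, Rio (2017), Theorem 6.2; Bücher (2015), Theorem 1 and Lemma 2; Dümbgen, van de Geer, Veraar and Wellner (2010); Ledoux and Talagrand (1991), Theorem 6.20; and Bradley (2005), Section 5. □

We need bootstrap convergence over the whole range (2.1), together with moment bounds, so we include a proof. The use of random signs follows Rio (2017).

**LEMMA 3.2.** *Under* (2.1):

(a) $\|\sqrt{k\ell}(\widetilde F_n-F)-Z_n\|\to0$ *in probability;*

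(b) $Z_n^*\Rightarrow Z$ *conditionally on the data, in probability;*

(c) $E^*\|Z_n^*\|^q=O_P(1)$ *for every $q\ge1$.*

**PROOF.** Since $X_i=F^{-1}(F(X_i))$ a.s., we may take the marginals to be uniform. We also take $n$ so large that $\ell\le n/2$.

(a) Lemma 3.1(b) gives

$$\max\{\|\Sigma_i-\Sigma_j\|:\ 0\le i,j\le n,\ |i-j|\le\ell\}=o_P(\sqrt n).\tag{3.1}$$

The assertion follows from this and the identity

$$\widetilde F_n-F=\frac1{\ell(n-\ell+1)}\sum_{i=0}^{\ell-1}(\Sigma_{n-i}-\Sigma_i).$$

(b) Let $\mathcal I_\nu$ be the partition of $(0,1]$ into intervals $(j2^{-\nu},(j+1)2^{-\nu}]$. Write $Z_m(I)$ for the increment of $Z_m$ over $I$, and similarly for other functions. We first show that

$$E\max_{I\in\mathcal I_\nu}Z_m(I)^2\le C(2^{-c\nu}+m^{-c}).\tag{3.2}$$

Let $M$ be the largest power of two not exceeding $\min(2^\nu,m^{(\theta-1)/4})$, and split $\mathcal I_\nu$ into $M$ groups of equal size. For signs $e_I$, let $f=\sum e_I1_I$, the sum being over one group. The sequence $f(X_i)-Ef(X_i)$ has

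$$s^2\le C\sum_{i\ge0}\min\{M^{-1},(i+1)^{-\theta}\}\le CM^{1/\theta-1}.$$

For independent fair signs and real $z_I$, we have $|\sum e_Iz_I|\ge\max|z_I|$ with probability at least $\frac12$. Apply Lemma 3.1(a) with $r=4\theta/(\theta-1)$, average over the signs, and add over the groups. This gives

$$P\Big[\max_{I\in\mathcal I_\nu}|Z_m(I)|>x\Big]\le CM^{-1}(x^{-r}+x^{-\theta-1}).$$

Both $r$ and $\theta+1$ exceed 2, so integration proves (3.2). Averaging the variance bound over signs, with a single group, also gives $\sum_{I\in\mathcal I_\nu}EZ_m(I)^2\le C$.

Next we claim that, unconditionally,

$$E\max_{I\in\mathcal I_\nu}|Z_n^*(I)|\le C2^{-c\nu}\qquad\text{if }2^\nu\le2n.\tag{3.3}$$

Each $W_j=\sqrt\ell(H_j-F)$ is distributed as $Z_\ell$, and

$$Z_n^*=k^{-1/2}\sum_{i=1}^k(W_{S_i}-E^*W_{S_i}).\tag{3.4}$$

For $2^\nu\le\ell^4$, (3.3) follows from (3.2) and a conditional application of Lemma 3.1(c).

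Suppose that $\ell^4<2^\nu\le2n$. As $H_{S_i}(I)$ lies in $[0,1]$ and has conditional mean $\widetilde F_n(I)$,

$$E^*Z_n^*(I)^4\le\ell^2\{3\widetilde F_n(I)^2+\widetilde F_n(I)/k\}.$$

Moreover, $\widetilde F_n(I)\le2F_n(I)$ and $\sum_IEF_n(I)^2\le2^{-\nu}+C/n$. Hence

$$\sum_{I\in\mathcal I_\nu}EZ_n^*(I)^4\le C(\ell^22^{-\nu}+\ell^3/n)\le C2^{-\nu/4},$$

which completes the proof of (3.3).

Put $t_\nu=2^{-\nu}\lfloor2^\nu t\rfloor$. At the level with $n\le2^\nu<2n$, monotonicity of $F_n^*$ and $\widetilde F_n$ gives

$$\sup_t|Z_n^*(t)-Z_n^*(t_\nu)|\le\max_I|Z_n^*(I)|+2\max_I|Z_n(I)|+2n^{-1/2}.$$

The mean of the right-hand side tends to zero. Adding (3.3) over the intermediate levels, we obtain, for every fixed $\nu\ge0$,

$$\limsup_nE\sup_t|Z_n^*(t)-Z_n^*(t_\nu)|\le C2^{-c\nu}.\tag{3.5}$$

It remains to treat the finite-dimensional distributions. Let $\eta_j$ be a fixed linear combination of finitely many values of $W_j$, and let $\sigma^2$ be the variance of the same combination for $Z$. Then $E\eta_0=0$ and $E\eta_0^2\to\sigma^2$. By Lemma 3.1(a), $E|\eta_0|^q\le C$ for any fixed $q\in(2,\theta+1)$.

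For bounded $f$, the average of $f(\eta_j)$ over $0\le j\le n-\ell$ has variance $O(\ell/n)$, because $\sum\alpha(i)<\infty$. Truncation therefore gives $E^*\eta_{S_1}\to0$ and $E^*\eta_{S_1}^2\to\sigma^2$ in probability. Also, $E^*|\eta_{S_1}|^q=O_P(1)$ and $k\to\infty$. Lyapunov's theorem, or Chebyshev's inequality if $\sigma=0$, now applies to (3.4). With (3.5), this proves (b).

(c) Taking $\nu=0$ in (3.5) shows that $E^*\|Z_n^*\|=O_P(1)$. By (3.1), $k^{-1/2}\max_j\|W_j\|=o_P(1)$. Apply Lemma 3.1(d) conditionally to (3.4). □

We now turn to $D_n$. For any rate, $\psi_i$ is increasing and $\psi_i\ge\log(4i)>1$. Also $b_n=O(n^{1/(\theta+1)})$. Thus, for large $n$,

$$\max(b_n,\ c\log n)\le\lambda_n\le b_n\log n=o(\sqrt n).\tag{3.6}$$

The Cantor-type blocking in the next proof is due to Merlevède, Peligrad and Rio (2009).

**THEOREM 3.1.** *If $\{a_i\}$ is a rate, $\alpha(i)=O(a_i)$ and $\ell/\lambda_n\to\infty$, then $D_n\to0$ in probability.*

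**PROOF.** Since $F$ is continuous and each $H_j$ is monotone, it suffices to treat one point $t$ and one sign. Let $\xi_i=\pm(1\{X_i\le t\}-F(t))$, and fix $\varepsilon\in(0,1)$. We first find $\eta>0$ such that, for any $m=m(n)$ with $m/\lambda_n\to\infty$,

$$P[\xi_1+\dots+\xi_m>4\varepsilon m]\le n^{-\eta}\qquad\text{for large }n.\tag{3.7}$$

Let $g(x)=\min\{i:\psi_i>x\}$. Since $\psi_i\ge2\log i-C$, we have $g(x)\le Ce^{x/2}$, and so

$$\alpha(g(x))\le Cg(x)e^{-x}\le Ce^{-x/2}.$$

Choose $K\ge1$ so that $d_j=g(K2^j)$ satisfies $\alpha(d_j)\le\varepsilon\exp(-2^{j+1})$ for all $j\ge0$. Let $J$ be the largest integer with $K2^J\le\log n$. As $d_j=1+\#\{i:\psi_i\le K2^j\}$,

$$\Gamma:=\sum_{j=0}^{J-1}2^{J-j-1}d_j\le2^J+\sum_{i\le b_n}\frac{K2^J}{\psi_i}\le2^J+\lambda_n=o(m).$$

In particular, $m_0=\lfloor(m-\Gamma)/2^J\rfloor\to\infty$.

Put $A_0=\{1,\dots,m_0\}$. Let $A_{j+1}$ consist of $A_j$, followed by a gap of $d_j$ integers, followed by a translate of $A_j$. Then $A_J$ is a subset of $\{1,\dots,m\}$ with $2^Jm_0=m-o(m)$ points. Define

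$$\chi_j=E\exp\Big(m_0^{-1}\sum_{i\in A_j}\xi_i\Big).$$

By Jensen's inequality $\chi_j\ge1$, and by the law of large numbers $\chi_0\to1$. The two halves of $A_{j+1}$ contribute factors with values in $[0,\exp(2^j)]$, whose covariance is at most $\alpha(d_j)\exp(2^{j+1})\le\varepsilon$. Hence $\chi_{j+1}\le(1+\varepsilon)\chi_j^2$, and $\log\chi_J\le2\varepsilon2^J$ for large $n$. Markov's inequality gives

$$P\Big[\sum_{i\in A_J}\xi_i>3\varepsilon2^Jm_0\Big]\le\exp(-\varepsilon2^J)\le n^{-\varepsilon/(2K)}.$$

This proves (3.7) with $\eta=\varepsilon/(2K)$.

Fix integers $r>1/\eta$ and $q\ge(2r+2)/\varepsilon$. Cut the sample into consecutive cells of length $m=\lfloor\ell/q\rfloor$, and call a cell bad if its sum exceeds $4\varepsilon m$. A block containing fewer than $2r$ complete bad cells has sum at most $4\varepsilon\ell+(2r+2)m\le5\varepsilon\ell$.

Any other block contains $r$ bad cells, no two adjacent. There are $O(n/m)$ sets of $r$ nonadjacent cells that fit in a block. Each set is entirely bad with probability at most $n^{-\eta r}+r\alpha(m)$. Finally, $na_{b_n+1}<b_n+1$ by (2.4), so for large $n$

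$$\frac nm\{n^{-\eta r}+r\alpha(m)\}\le n^{1-\eta r}+C\,\frac{b_n+1}{m}\to0.\qquad\square$$

## 4. Proofs of the main results

Fix a rate. We shall construct a mixing sequence of zeros and ones in which ones are rare, yet runs of length of order $\lambda_n$ occur by time $n$.

We perturb a product measure by signed measures. Each perturbation adds mass to a long run and vanishes when any one of its short segments is unobserved. This gives the mixing bound, and the main task is to prove positivity. Defining a law by a signed expansion and checking positivity by induction is reminiscent of Shearer (1985); see also Scott and Sokal (2005).

For integers $N,t\ge1$, put

$$h_N=\sum_{i=1}^N\frac1{\psi_{8i}},\qquad \phi(t)=\min_{N\ge1}\frac{t+N}{h_N}.\tag{4.1}$$

Since $\psi_i\ge\log(4i)$, we have $N/h_N\ge\max\{1,c\log(2N)\}$, so the minimum is attained. Let $N(t)$ be the least minimizer and put $\kappa(t)=N(t)/h_{N(t)}$.

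**LEMMA 4.1.** *There are constants $c_0,C_0>0$ such that, for all $t\ge1$ and all large $n$:*

(a) $\phi(t)\ge\psi_{8N(t)}$;

(b) $\phi(t)\ge\kappa(t)\ge\max\{1,c_0\log(2t)\}$;

(c) $\phi(t)\le C_0(t+b_n)(\log n)/\lambda_n$.

**PROOF.** Let $f_N=(t+N)/h_N$. Then $f_1\ge\psi_8$, and $f_{N+1}$ is a convex combination of $f_N$ and $\psi_{8N+8}$ with positive weights. At the minimizer $N=N(t)$, it follows that

$$\psi_{8N}\le\phi(t)\le\psi_{8N+8}.$$

This proves (a). By (2.3), it also gives $t\le\phi(t)h_N\le N\psi_{8N+8}\le CN^{1+\theta'}$. Thus $\log(2t)\le C\log(2N)$, which proves (b).

For every $N$, monotonicity gives $\sum_{i\le N}1/\psi_i\le7/\psi_1+8h_N\le C_0h_N$. Taking $N=b_n$ in (4.1) proves (c). □

Put $w_t=\exp(-B\phi(t))$. By Lemma 4.1(b), every sufficiently large $B$ satisfies

$$\sum_{L\ge2}L\sum_{z\ge1}\big(16Le^{-B\kappa(L)}\big)^z\le\frac12,\qquad \sum_{L\ge1}Le^{-(B-2)\phi(L)}\le e^{-B/2}.\tag{4.2}$$

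Fix such a $B$.

For $L\ge2$, divide $\{1,\dots,L\}$ into consecutive *segments* of lengths $g_1,\dots,g_r$. If $L<4N(L)$, use one segment. Otherwise, use segments with lengths in $[2N(L),4N(L))$. In both cases $2\le g_i<4N(L)$. Also $r\le\phi(L)$, since $h_N\le N$.

Let $\Delta_t$ be the unit mass at $(1,\dots,1)\in\{0,1\}^t$, and let $\mu_1=P_1$ be the Bernoulli law with mean $w_1$. Define signed measures $\mu_L$ on $\{0,1\}^L$ and $P_n$ on $\{0,1\}^n$ recursively by

$$\mu_L=w_L\bigotimes_{i=1}^r\big(\Delta_{g_i}-P_{g_i-1}\otimes P_1\big),\qquad L\ge2,\tag{4.3}$$

$$P_n=\sum_{q\ge1}\ \sum_{L_1+\dots+L_q=n}\mu_{L_1}\otimes\dots\otimes\mu_{L_q}.\tag{4.4}$$

Here the $L_i$ are positive integers, and $P_0$ will denote an empty factor. By induction, each $P_n$ has total mass one and each factor in (4.3) has total mass zero. The sum of the absolute masses of $\mu_L$ satisfies

$$|\mu_L|\le2^rw_L\le e^{-(B-1)\phi(L)},\qquad L\ge2,\tag{4.5}$$

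once the $P_n$ are known to be nonnegative. We use (4.5) only after proving this.

For $0<m<n$, sort the terms of (4.4) according to whether some factor covers both $m$ and $m+1$. This gives

$$P_n=P_m\otimes P_{n-m}+\sum_{u,L:\ 0\le u<m<u+L\le n}P_u\otimes\mu_L\otimes P_{n-u-L}.\tag{4.6}$$

Each $L\ge2$ occurs fewer than $L$ times in this sum.

**LEMMA 4.2.** *The $P_n$ are probability measures. Moreover, pointwise on $\{0,1\}^n$,*

$$P_n\ge w_n\Delta_n,\qquad P_n\ge\tfrac12P_m\otimes P_{n-m}\quad(0<m<n).\tag{4.7}$$

**PROOF.** The case $n=1$ is clear. Let $n\ge2$, assume the result for smaller lengths, and put

$$\Pi=\max_{0<m<n}P_m\otimes P_{n-m},$$

the maximum being pointwise. Then $\Pi\ge0$. If $q\ge2$ and the positive integers $n_1,\dots,n_q$ add to $n$, the induction hypothesis gives

$$P_{n_1}\otimes\dots\otimes P_{n_q}\le2^{q-2}\Pi.\tag{4.8}$$

Expand the factor $\mu_L$ in a summand of (4.6). Consider a term in which $P_{g_i-1}\otimes P_1$ is selected on exactly $z\ge1$ segments. Merge adjacent factors of type $\Delta$. This leaves $s\le z+1$ such factors, of lengths $t_1,\dots,t_s<n$.

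Write $N=N(L)$. If $r\ge2$, then $\sum t_i\le L-2Nz$, and (4.1) gives

$$\sum_{i=1}^s\phi(t_i)\le\frac{L-2Nz+(z+1)N}{h_N}=\phi(L)-z\kappa(L).$$

If $r=1$, then $z=1$ and $s=0$, so the same bound holds by Lemma 4.1(b). In either case,

$$w_L\prod_{i=1}^sw_{t_i}^{-1}\le e^{-Bz\kappa(L)}.$$

Now bound each $\Delta_{t_i}$ by $P_{t_i}/w_{t_i}$. The resulting product has between $2$ and $3z+3$ nonempty factors of type $P$. By (4.8), the absolute value of the term is at most $16^ze^{-Bz\kappa(L)}\Pi$.

There are at most $L^z$ choices of the $z$ segments. By (4.2), the absolute values of all terms with $z\ge1$ add to at most $\Pi/2$. The terms with $z=0$ are nonnegative, and the one with $L=n$ is $w_n\Delta_n$. Hence, for every $0<m<n$,

$$P_n\ge P_m\otimes P_{n-m}+w_n\Delta_n-\Pi/2.$$

Maximizing over $m$ gives $P_n\ge\Pi/2+w_n\Delta_n$, which completes the induction. □

**LEMMA 4.3.** *There is a stationary sequence $\{Y_i\}$ of zeros and ones such that, for all $d,t\ge1$,*

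$$P[Y_0=1]\le e^{-B/2},\qquad \alpha_Y(d)\le3e^{-B/2}a_d,\qquad P[Y_1=\dots=Y_t=1]\ge w_t/4.$$

**PROOF.** Place a copy $P_I$ of $P_{|I|}$ on each finite interval $I\subset\mathbb Z$. Fix an interval $J\subset I$, and extend $I$ at an end whose distance from $J$ is at least $x$. Apply (4.6) with the cut at that end.

A term whose factor $\mu_L$ misses $J$ has zero marginal on $J$. The marginal on $J$ therefore changes by at most $\sum_{L>x}L|\mu_L|$, whatever the length of the extension. This tends to zero as $x\to\infty$, by (4.2) and (4.5). So the marginals converge as $I\uparrow\mathbb Z$. The limits are consistent and shift invariant, and they define $Y$.

Sorting (4.4) by the factor that covers a given site gives

$$P[Y_0=1]\le w_1+\sum_{L\ge2}L|\mu_L|\le e^{-B/2}.$$

The bound for runs follows from $P_{u+t+v}\ge\frac14w_t\,P_u\otimes\Delta_t\otimes P_v$, a consequence of (4.7).

For the mixing bound, apply (4.6) on a large interval, with the cut between $\lfloor d/2\rfloor$ and $\lfloor d/2\rfloor+1$. Sum out the coordinates $1,\dots,d-1$. The first term becomes a product probability measure for the past and the future.

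Consider a factor $\mu_L$ crossing the cut. If $8N(L)\le d$, its segment containing $\lfloor d/2\rfloor$ lies inside $\{1,\dots,d-1\}$, so the term vanishes. If $8N(L)>d$, Lemma 4.1(a) gives $e^{-\phi(L)}\le e^{-\psi_d}\le a_d$. The surviving terms thus have total absolute mass at most

$$\sum_{L\ge2:\ 8N(L)>d}L|\mu_L|\le a_d\sum_{L\ge2}Le^{-(B-2)\phi(L)}\le e^{-B/2}a_d.$$

If a joint law is within $\varepsilon$ of a product law on all events, it is within $3\varepsilon$ of the product of its own marginals. Let the interval increase to $\mathbb Z$ and approximate arbitrary events by cylinder events. □

For a sequence of zeros and ones, let $R_n$ be the length of the longest run of ones among the first $n$ terms.

**LEMMA 4.4.** *There is $c_1>0$ such that, for every integer $m\ge1$, some stationary sequence $Y^{(m)}$ of zeros and ones satisfies:*

(a) $P[Y^{(m)}_0=1]\le4^{-m}$ *and* $\alpha(d)\le4^{-m}a_d$ *for all $d\ge1$;*

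(b) $\liminf_nP[R_n\ge c_1\lambda_n/m]>0$;

(c) $P[R_n\ge t_n]\to1$ *whenever* $1\le t_n=o(\lambda_n)$.

**PROOF.** We take the maximum of two independent sequences. The first is the sequence $Y$ of Lemma 4.3 with $B=B_0m$, where $B_0$ is a large constant. It satisfies (a) with $4^{-m}/2$ in place of $4^{-m}$. Put $\delta=1/(8BC_0)$.

Consider first those $n$ with $b_n\le\delta\lambda_n$, and let $t=\lfloor\delta\lambda_n\rfloor$. By Lemmas 4.1(c) and 4.3,

$$p:=P[Y_1=\dots=Y_t=1]\ge n^{-1/4}/4.$$

Let $V$ count the intervals of length $t$ in $\{1,\dots,n\}$ on which $Y$ is identically one. Then $EV\sim np$ and $\operatorname{Var}V\le Cn(tp+1)$. Since $t=o(\sqrt n)$ by (3.6), Chebyshev's inequality gives

$$P\big[R_n\ge\lfloor\delta\lambda_n\rfloor\big]\to1\qquad\text{along these }n.\tag{4.9}$$

The second sequence handles the other $n$. For $u\in\mathbb Z$ and $j\ge0$, select the interval $[u,u+2^j)$ with probability $\varepsilon2^{-j}a_{2^j}$, all selections being independent. Put $Y_i'=1$ if $i$ is covered and $Y'_i=0$ otherwise. Then $P[Y_0'=1]\le C\varepsilon$.

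By (2.3), the probability that a selected interval contains both $0$ and $d$ is at most

$$\varepsilon\sum_{j:\,2^j>d}a_{2^j}\le C\varepsilon a_d.$$

Deleting all such intervals makes $(Y'_i)_{i\le0}$ and $(Y'_i)_{i\ge d}$ independent. Hence $\alpha_{Y'}(d)\le C\varepsilon a_d$. Choose $\varepsilon=\varepsilon(m)>0$ so that $Y'$ also satisfies (a) with $4^{-m}/2$.

Suppose now that $b_n>\delta\lambda_n$ and $1\le t\le\delta\lambda_n/2$. Choose $j$ with $t\le2^j<2t$. Then $2^j\le b_n$, so $na_{2^j}\ge na_{b_n}\ge b_n$. For large $n$, at least $n/2$ intervals of length $2^j$ lie in $\{1,\dots,n\}$. Thus, for $Y'$,

$$P[R_n\ge t]\ge1-\exp\{-\varepsilon\delta\lambda_n/(4t)\}.\tag{4.10}$$

Put $Y^{(m)}_i=\max(Y_i,Y'_i)$. Part (a) follows from Lemma 3.1(e). Parts (b) and (c) follow from (4.9) and (4.10), with $c_1=1/(16B_0C_0)$. □

**PROOF OF THEOREM 2.1.** Clearly (b) implies (a).

Assume (c), and let $T$ be compactly differentiable at $F$. There are $\delta,K>0$ such that

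$$|T(G)-T(F)|\le K\|G-F\|\qquad\text{if }\|G-F\|\le\delta.\tag{4.11}$$

Otherwise, there would be $G_m$ with $0<d_m=\|G_m-F\|\le m^{-2}$ and $|T(G_m)-T(F)|>md_m$. Taking $t_m=md_m$ and $h=0$ would contradict differentiability.

On the event $\{D_n\le\delta\}$, every convex combination of the $H_j$ is within $\delta$ of $F$. So, for every possible resample,

$$|T_n^*|\le K\big\{\|Z_n^*\|+2\sqrt{k\ell}\,\|\widetilde F_n-F\|\big\}.$$

Lemma 3.2 now gives $E^*|T_n^*|^{q+1}=O_P(1)$ for every $q$. By Lemma 3.2(a), (b) and the bootstrap delta method [Gill (1989); van der Vaart (1998), Theorem 23.9], $T_n^*\Rightarrow\dot T(Z)$ conditionally, in probability. Truncating the function $x^q$ proves (b).

To show that (a) implies (c), we use the mechanism of Ghosh, Parr, Singh and Babu (1984), in which one very large value dominates the variance. Every possible resample has conditional probability at least $n^{-n}$. Suppose that some resample has $T(F_n^*)\ge n^n$, and that $P^*[T(F_n^*)\le C]\ge\frac12$. Comparing two independent resamples gives, for large $n$,

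$$v_n(T)\ge\tfrac12n^{-n}(n^n-C)^2\to\infty.\tag{4.12}$$

If (c) fails, there is $\delta>0$ with $P[D_n>\delta]\ge\delta$ along a subsequence. Let $\#G$ be the number of atoms of $G$, and put

$$\Phi(s)=\max\{n^n:\ell(n)\le s^3\},$$

with $\max\varnothing=0$. This is finite because $\ell\to\infty$. Define $T(G)=\Phi(\#G)$ if $G$ has finite support and $\|G-F\|>\delta/2$, and $T(G)=G(0)$ otherwise. This functional is linear near $F$, hence compactly differentiable there.

Continuity of $F$ gives $\|H_0-F\|\ge1/(2\#H_0)$. Since $\|H_0-F\|=O_P(\ell^{-1/2})$, we have $\#H_0\ge\ell^{1/3}$ with probability tending to one. If in addition $\|H_j-F\|>\delta$, then

$$G=(1-1/k)H_j+H_0/k$$

is a possible value of $F_n^*$, and $T(G)\ge n^n$ for large $n$. On the other hand, $P^*[T(F_n^*)\le1]\to1$ in probability by Lemma 3.2. So (4.12) holds with probability at least $\delta-o(1)$ along the subsequence, and (a) fails. □

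**PROOF OF THEOREM 2.2.** Part (a) follows from Theorems 2.1 and 3.1.

(b) Take the sequences $Y^{(m)}$, $m\ge1$, to be independent. Let $M_i$ be the largest $m$ with $Y_i^{(m)}=1$, or $0$ if there is none. It is finite a.s. by Lemma 4.4(a). Let $\{V_i\}$ be an independent sequence of i.i.d. uniform variables, and let $U_i$ be the probability integral transform of $M_i+V_i$.

Then $\{U_i\}$ is stationary with uniform marginals, and $\alpha(d)\le\sum_m4^{-m}a_d\le a_d$. Since $P[M_0\ge m]\le\frac43\,4^{-m}<2^{-m}$,

$$Y_i^{(m)}=1\quad\text{implies}\quad U_i>1-2^{-m}.\tag{4.13}$$

Suppose that $\ell\le K\lambda_n$ along a subsequence. Fix $m$ so large that $c_1/(Km)\ge2^{1-m}$. Some block contains $\min(\ell,R_n)$ points of the longest run of $Y^{(m)}$. By Lemma 4.4(b) and (4.13), with probability bounded away from zero along the subsequence, that block satisfies

$$1-H_j(1-2^{-m})\ge2^{1-m}.$$

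On this event $D_n\ge2^{-m}$. Thus statement (c) of Theorem 2.1 fails, and so do the other two.

(c) By Lemma 4.4(c), (4.13) and a diagonal argument, there are integers $m_n\to\infty$ such that, with probability tending to one, $U_i>1-2^{-m_n}$ throughout some block. Since $m_n\to\infty$, we can choose a smooth bijection $Q:(0,1)\to\mathbb R$ with $Q'>0$ and

$$Q(1-2^{-m_n})\ge n^n\qquad\text{for all large }n.$$

Let $F=Q^{-1}$. Quantiles and means trimmed at both ends are compactly differentiable at $F$ [van der Vaart (1998), Lemma 21.4]. For such a $T$, the resample that uses the above block $k$ times has $T(F_n^*)\ge n^n$. By Lemma 3.2 and (4.11), $P^*[T(F_n^*)\le T(F)+1]\to1$ in probability. Now apply (4.12). □

**PROOF OF COROLLARY 2.1.** Since $\alpha(i)$ is nonincreasing, (1.1) implies $i^8\alpha(i)^{1/2-\tau}\to0$, and hence $\alpha(i)=O(i^{-\theta})$ for some $\theta>16$. Conversely, such a bound implies (1.1) for small $\tau$. By Theorem 2.2, the required condition is that $\ell/n^{1/(\theta+1)}\to\infty$ for every $\theta>16$. This is equivalent to the stated one. □

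**REMARK 4.1.** For i.i.d. observations, the statements of Theorem 2.1 hold exactly when $\ell/\log n\to\infty$. Sufficiency is Theorem 2.2(a) with $a_i=e^{-i^2}/4$. Conversely, if $\ell\le K\log n$ along a subsequence, the binomial large deviation lower bound gives $P[\|H_0-F\|>\varepsilon]\ge n^{-1/2}$ there, for small $\varepsilon$ and large $n$. One of the $k$ disjoint blocks then deviates by more than $\varepsilon$ with probability tending to one.

By (2.4), a rate has this same threshold if and only if $\sum1/\log(1/a_i)<\infty$. Rates slightly faster than geometric also occur in the large deviation theorem of Bryc and Dembo (1996).

**REMARK 4.2.** For a geometric rate, $\phi(t)\le2t/h_t=O(t/\log t)$. Lemma 4.3 therefore gives a bounded, stationary, geometrically mixing sequence whose mean over $t$ terms deviates by a fixed amount with probability at least $\exp(-Ct/\log t)$. So the logarithmic loss in the Bernstein inequality of Merlevède, Peligrad and Rio (2009) cannot be removed entirely, even for deviations of constant size.

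**REMARK 4.3.** The distribution in Theorem 2.2(c) has an extremely heavy tail, but the threshold also matters for bounded data. Consider the log-odds $\log\{G(\frac12)/(1-G(\frac12))\}$ for the sequence $\{U_i\}$. If $\ell=o(\lambda_n)$, then by Lemma 4.4(c) and (4.13), with probability tending to one it is infinite on some resample. If $\ell/\lambda_n\to\infty$, then with probability tending to one it is finite on every resample, and its bootstrap variance is weakly consistent.

## REFERENCES

BABU, G. J. (1986). A note on bootstrapping the variance of sample quantile. *Ann. Inst. Statist. Math.* **38** 439–443.

BRADLEY, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2** 107–144.

BRYC, W. and DEMBO, A. (1996). Large deviations and strong mixing. *Ann. Inst. H. Poincaré Probab. Statist.* **32** 549–569.

BÜCHER, A. (2015). A note on weak convergence of the sequential multivariate empirical process under strong mixing. *J. Theoret. Probab.* **28** 1028–1037. (Numbering as in arXiv:1304.5113.)

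BÜHLMANN, P. (1994). Blockwise bootstrapped empirical process for stationary sequences. *Ann. Statist.* **22** 995–1012.

DOUKHAN, P., MASSART, P. and RIO, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **30** 63–82.

DÜMBGEN, L., VAN DE GEER, S. A., VERAAR, M. C. and WELLNER, J. A. (2010). Nemirovski's inequalities revisited. *Amer. Math. Monthly* **117** 138–160.

ERDŐS, P. and RÉNYI, A. (1970). On a new law of large numbers. *J. Analyse Math.* **23** 103–111.

GHOSH, M., PARR, W. C., SINGH, K. and BABU, G. J. (1984). A note on bootstrapping the sample median. *Ann. Statist.* **12** 1130–1135.

GILL, R. D. (1989). Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part I). *Scand. J. Statist.* **16** 97–128.

GONÇALVES, S. and WHITE, H. (2005). Bootstrap standard error estimates for linear regression. *J. Amer. Statist. Assoc.* **100** 970–979.

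HAHN, J. and LIAO, Z. (2021). Bootstrap standard error estimates and inference. *Econometrica* **89** 1963–1977.

KÜNSCH, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Ann. Statist.* **17** 1217–1241.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

LIU, R. Y. and SINGH, K. (1992). Moving blocks jackknife and bootstrap capture weak dependence. In *Exploring the Limits of Bootstrap* 225–248. Wiley, New York.

MERLEVÈDE, F., PELIGRAD, M. and RIO, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V* 273–292. IMS, Beachwood, OH.

NAIK-NIMBALKAR, U. V. and RAJARSHI, M. B. (1994). Validity of blockwise bootstrap for empirical processes with stationary observations. *Ann. Statist.* **22** 980–994.

PELIGRAD, M. (1998). On the blockwise bootstrap for empirical processes for stationary sequences. *Ann. Probab.* **26** 877–901.

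RIO, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

SCOTT, A. D. and SOKAL, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* **118** 1151–1261.

SHAO, J. (1992). Bootstrap variance estimators with truncation. *Statist. Probab. Lett.* **15** 95–101.

SHEARER, J. B. (1985). On a problem of Spencer. *Combinatorica* **5** 241–245.

SUN, S. and LAHIRI, S. N. (2006). Bootstrapping the sample quantile of a weakly dependent sequence. *Sankhyā* **68** 130–166.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.
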